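# Fixed Design Minimax Analysis of Memory-Limited Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a continual learning (CL) algorithm can solve two fixed design linear regression tasks when it carries only $k$ vectors from the first task to the second. Let $\rho_1,\dots,\rho_d$ be the generalized eigenvalues of the two data covariance matrices. Let $P_k$ and $Q_k$ be the sums of the $\rho_i$ and of the $1/\rho_i$, each with its $k$ largest terms removed. For every such spectrum, the minimax excess risk is

$$\frac{\sigma^2}{n}\max\Big\{d,\ \frac{(d+P_k)(d+Q_k)}{2d+P_k+Q_k}\Big\},$$

up to a factor $1\pm\varepsilon$ in risk and a factor $\mathrm{poly}(1/\varepsilon)$ in memory. The same two numbers give the optimal trade-off between forgetting and intransigence, up to an additive term of the order of the joint learning risk. The bounds are non-asymptotic and involve no commutativity assumption, condition number, or logarithmic factor. An efficient algorithm attains them without knowing where the tasks will differ. The lower bounds allow arbitrary nonlinear computation.

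## 1 Introduction

A *continual learning* (CL) agent meets tasks one after another and keeps only a summary of those it has finished. If it adapts freely to a new task, it may suffer *catastrophic forgetting* of the old ones (McCloskey & Cohen, 1989). If it protects the old tasks too firmly, it fails to learn the new one, which is called *intransigence*. When the tasks share a solution, an agent with unlimited memory escapes both problems by training on all the data.

Li et al. (2023) gave a statistical formulation of this conflict, with two regression tasks and a memory of one vector. They showed that unregularized CL succeeds exactly when $\operatorname{tr}(H^{(1)}{H^{(2)}}^{-1})=o(n)$, where $H^{(t)}$ is the covariance of task $t$ and $n$ is the sample size. They also showed that $\ell_2$-regularization solves some further problems and fails on others. They left open what becomes possible with $k$ vectors.

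Later work analyzed richer quadratic regularizers (Zhao et al., 2024; Li et al., 2025). These match joint learning by storing the Hessian of the first task, or its whole leading eigenspace. Two questions remain. Which problems can *any* algorithm solve with a given memory? And how much of the conflict between forgetting and intransigence is due to the memory limit, rather than to the choice of algorithm?

**Contributions.** We answer both questions for two full-rank tasks with Gaussian noise.

1. We determine the minimax risk for every memory size and every generalized spectrum (Theorem 2). A memory of order $k$ vectors removes the $k$ most dissimilar directions on each side, and does nothing for the other directions. This gives a necessary and sufficient condition for learnability (Corollary 4).
2. We determine the optimal forgetting-intransigence trade-off (Theorem 3). The excess risks on the two tasks are limited by the curve $\sqrt{\mathcal E_1/P_k}+\sqrt{\mathcal E_2/Q_k}=\sigma/\sqrt n$.
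3. We give an algorithm that attains both limits. The dissimilar directions depend on the second task, which is unknown when the memory is written. Nevertheless, the memory needed is proportional to their number, wherever they lie.

The proofs are in the appendix.

## 2 Preliminaries

**Two linear regression tasks.** Task $t\in\{1,2\}$ consists of features $X^{(t)}\in\mathbb R^{n\times d}$ and labels $y^{(t)}\in\mathbb R^n$ with mean $X^{(t)}w^*$. Its covariance is $H^{(t)}:=\frac1n{X^{(t)}}^\top X^{(t)}$, and its ordinary least squares (OLS) solution is $\hat w^{(t)}$. Its risk $\mathcal R_t(w):=\frac1n\mathbb E\|y^{(t)}-X^{(t)}w\|^2$ exceeds the minimum by $\|w-w^*\|^2_{H^{(t)}}$, where $\|v\|_H^2:=v^\top Hv$. For an algorithm with output $w^{(2)}$, write

$$\mathcal E_t:=\mathbb E\|w^{(2)}-w^*\|_{H^{(t)}}^2 .$$

The joint excess risk is $\mathcal E_1+\mathcal E_2$.

**Continual learning.** Real-valued memory needs some restriction, since the digits of one real number can encode a whole dataset. We allow exact vectors that rotate with the data, together with unrestricted bits.

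**Definition 1** ($k$-vector learner). After reading $(X^{(1)},y^{(1)})$, the learner stores a matrix $V\in\mathbb R^{d\times k}$, a list $s$ of real numbers of any length, and a string $M\in\{0,1\}^{kd}$. It then computes $w^{(2)}$ from $(V,s,M,X^{(2)},y^{(2)})$. Both phases are arbitrary measurable randomized maps, subject to one condition: for every orthogonal $O$, the law of $(V,s)$ on input $(XO^\top,y)$ equals the law of $(OV,s)$ on input $(X,y)$.

**Remark** (Memory size). The columns of $V$ may be models, gradients, Hessian eigenvectors, sketches of the features, or replay examples selected by a coordinate-free rule. Rotation-invariant quantities, including all labels and eigenvalues, are free. The string $M$ is unconstrained, so every algorithm with $kd$ bits of memory is a $k$-vector learner. This covers coordinate-dependent methods such as diagonal Elastic Weight Consolidation (EWC) at finite precision.

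**Subspace-regularized continual learning.** Our algorithm, SRCL, has integer parameters $\ell,m$ and a regularization strength $\mu>0$. Let $G^{(1)},G^{(2)}\in\mathbb R^{n\times\ell}$ and $G\in\mathbb R^{n\times m}$ be independent standard Gaussian matrices, and set

$$\Omega^{(t)}:=\big({X^{(t)}}^\top X^{(t)}\big)^{-1}{X^{(t)}}^\top G^{(t)},\qquad Z:=\frac{1}{\sqrt{nm}}{X^{(1)}}^\top G .$$

The columns of $\Omega^{(t)}$ are OLS fits to pure noise, and $ZZ^\top$ is a sketch of $H^{(1)}$. SRCL stores the $1+\ell+m$ vectors $(\hat w^{(1)},\Omega^{(1)},Z)$. It outputs

$$w^{(2)}=\operatorname*{argmin}_{w\in\hat w^{(1)}+\mathcal V}\ \frac1n\|y^{(2)}-X^{(2)}w\|^2+\mu\|Z^\top(w-\hat w^{(1)})\|^2, \tag{1}$$

where $\mathcal V:=\operatorname{span}(\hat w^{(2)}-\hat w^{(1)},\Omega^{(1)},\Omega^{(2)})$.

If $m\ge d$, it instead replaces $G/\sqrt m$ by an orthonormal basis of the column space of $X^{(1)}$, chosen as a function of that space, and takes $\mathcal V=\mathbb R^d$. Then $ZZ^\top=H^{(1)}$. In both cases the stored vectors satisfy Definition 1.

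**Forgetting and intransigence.** We use the definitions of Li et al. (2023), with $\hat w^{(1)}$ as the reference model. Forgetting is $\mathcal F:=\mathcal R_1(w^{(2)})-\mathcal R_1(\hat w^{(1)})$, and intransigence $\mathcal I$ is the rest of the joint excess risk. Under the assumptions below,

$$\mathbb E\mathcal F=\mathcal E_1-\frac{\sigma^2d}{n},\qquad \mathbb E\mathcal I=\mathcal E_2+\frac{\sigma^2d}{n}. \tag{2}$$

## 3 Main Results

### 3.1 Assumptions

**Assumption 1** (Fixed design). The matrices $X^{(1)},X^{(2)}$ are fixed and have rank $d$.

**Assumption 2** (Shared parameter and Gaussian noise). The label vectors are independent, and $y^{(t)}\sim\mathcal N(X^{(t)}w^*,\sigma^2I)$ for some $w^*\in\mathbb R^d$ and $\sigma>0$.

The covariances need not commute and may be arbitrarily ill-conditioned. The norm of $w^*$ is unrestricted.

**Notations.** The *profile* of a problem is the list $\rho_1\ge\dots\ge\rho_d>0$ of eigenvalues of $H^{(1)}{H^{(2)}}^{-1}$. It determines the pair of covariances up to a linear change of features. For $k\ge0$, define

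$$P_k:=\sum_{i>k}\rho_i,\qquad Q_k:=\sum_{i\le d-k}\frac1{\rho_i},\qquad D_k:=\max\Big\{d,\ \frac{(d+P_k)(d+Q_k)}{2d+P_k+Q_k}\Big\}.$$

Empty sums are zero. Note that

$$\tfrac12\big(d+\min\{P_k,Q_k\}\big)\le D_k\le d+\min\{P_k,Q_k\}. \tag{3}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants.

### 3.2 Risk Bounds for Joint Learning

Two known estimators serve as reference points. *Joint learning* (JL) runs OLS on the pooled data and has joint excess risk $\sigma^2d/n$. The best fixed weighted average of $\hat w^{(1)}$ and $\hat w^{(2)}$ needs one stored vector and has joint excess risk $\sigma^2D_0/n$ (Dobriban & Sheng, 2021). The sequence $D_k$ decreases from $D_0$ to $d$, and we show next that it governs all memory sizes in between.

### 3.3 Risk Bounds for Continual Learning

**Theorem 2** (Minimax risk). *Suppose Assumptions 1 and 2 hold. Fix any $n\ge d$, any profile $\rho$, an integer $k\ge1$, and $\varepsilon\in(0,1)$. Put $j:=\lceil Ck/\varepsilon^8\rceil$.*

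*(a) SRCL with $\mu=1$, and with $\ell,m$ depending only on $k$ and $\varepsilon$, stores at most $Ck/\varepsilon^2$ vectors. On every problem with profile $\rho$, it satisfies*

$$\mathcal E_1+\mathcal E_2\le(1+\varepsilon)\frac{\sigma^2}{n}D_k .$$

*(b) There is a distribution over problems with profile $\rho$ and $H^{(2)}=I$ such that every $k$-vector learner satisfies, on average over this distribution,*

$$\mathcal E_1+\mathcal E_2\ge(1-\varepsilon)\frac{\sigma^2}{n}D_j .$$

The algorithm in (a) knows neither $\rho$ nor $\sigma$. The learner in (b) may know $\rho$, $\sigma$ and $X^{(2)}$ from the start.

**Theorem 3** (Forgetting-intransigence trade-off). *In the setting of Theorem 2, the following hold.*

*(a) If $k<d$, then SRCL with the same $\ell,m$ and any $\mu>0$ satisfies, on every problem with profile $\rho$,*

$$\mu\mathcal E_1+\mathcal E_2\le\frac{\sigma^2}{n}\Big[(1+\varepsilon)\frac{\mu P_kQ_k}{\mu P_k+Q_k}+4(1+\mu)d\Big].$$

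*(b) If $j<d$, then the risks of every $k$-vector learner, averaged over the distribution in Theorem 2(b), satisfy*

$$\sqrt{\frac{\mathcal E_1}{P_j}}+\sqrt{\frac{\mathcal E_2}{Q_j}}\ge\sqrt{(1-\varepsilon)\frac{\sigma^2}{n}} .$$

*In particular, $\mu\mathcal E_1+\mathcal E_2\ge(1-\varepsilon)\frac{\sigma^2}{n}\frac{\mu P_jQ_j}{\mu P_j+Q_j}$ for all $\mu>0$.*

**The effect of regularization.** The lines $\mu x+y=\mu PQ/(\mu P+Q)$ are the tangents of the curve $\sqrt{x/P}+\sqrt{y/Q}=1$. So varying $\mu$ in (1) attains every supporting line of the optimal region, up to the stated slack. By (2), $P_k$ is the scale of forgetting and $Q_k$ is the scale of intransigence. When both are large, no algorithm with this order of memory avoids the trade-off.

**The effect of memory.** Theorem 2 with $\varepsilon=1/2$, together with (3), identifies the solvable problems.

**Corollary 4** (Learnability). *Consider a sequence of profiles indexed by $n$, with $\sigma=1$ and $d=o(n)$, and a budget $k=k_n\ge1$. Some $O(k)$-vector learner has worst-case joint excess risk $o(1)$ if and only if*

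$$\min\{P_j,Q_j\}=o(n)\quad\text{for some }j=O(k).$$

The criterion of Li et al. (2023) for unregularized CL is $P_0=o(n)$. The optimal criterion differs in two ways. It discards the $O(k)$ worst directions, and it is symmetric in the two tasks. In particular, the order of the tasks does not affect learnability.

**Why the bounds hold.** The error of each OLS solution is largest in the directions where the other task is much more informative. Fits to pure noise have the same covariance as this error, up to scale. Their span therefore captures the dominant error directions in whichever norm is revealed later. Once the search is confined to this span, a small sketch of the old loss is enough.

For the lower bound, we rotate the first task at random and consider the mean Jacobian $L$ of the learner's output with respect to $\hat w^{(2)}$. Small forgetting requires $L\approx0$ where $\rho_i$ is large, and small intransigence requires $L\approx I$ where $\rho_i$ is small. A bounded matrix computed from a small memory cannot tell these two sets of directions apart.

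The difficulty is that $L$ cannot be computed from the memory, because it is an average over a distribution that depends on the rotation. Lemma A.3 supplies an unbiased substitute for $L$ that uses only a small part of the rotation. Its variance is controlled by the learner's own risk, with no dependence on dimension or conditioning.

### 3.4 Examples

**When are a few vectors enough?** The first example places the hard instance of Li et al. (2023) in a large space with an unknown basis.

**Example 5.** For any invertible $T$, let

$$H^{(1)}=T^\top\operatorname{diag}(1,n^{-2},1,\dots,1)\,T,\qquad H^{(2)}=T^\top\operatorname{diag}(n^{-1},n^{-1},1,\dots,1)\,T .$$

SRCL with $O(\varepsilon^{-2})$ vectors has at most $1+\varepsilon$ times the JL risk. For a suitable $T$, every quadratic regularizer supported on the top $d-1$ eigenvectors of $H^{(1)}$ has $\mathcal E_1\ge\sigma^2$.

**When must almost everything be stored?** Commuting covariances alone do not make CL easy.

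**Example 6.** Let $d$ be even, with half of the $\rho_i$ equal to $n/d$ and the rest equal to $d/n$. For an absolute $c>0$ and all $1\le k\le cd$, every $k$-vector learner has joint excess risk at least $\sigma^2/16$ on some problem with this profile and commuting covariances.

**What happens in between?** Decaying dissimilarity gives a power law in the memory size.

**Example 7.** Fix $\alpha>1$. Let $d$ be even, and let $\rho_i=1/\rho_{d+1-i}=(d/i)^\alpha$ for $i\le d/2$. For $C\le k\le d$, the minimax joint excess risk of $k$-vector learners is

$$\Theta_\alpha\Big(\frac{\sigma^2d}{n}\Big(\frac dk\Big)^{\alpha-1}\Big).$$

## 4 Related Works

**Continual learning in practice.** The penalty in (1) is the sketched form (Li et al., 2021) of EWC (Kirkpatrick et al., 2017). Restricting an update to the span of an ensemble is familiar from ensemble Kalman filtering (Evensen, 1994) and one-round distributed learning (Izbicki & Shelton, 2019). SRCL combines these ideas. Its analysis uses the randomized range finder (Halko et al., 2011) and the sketch-and-solve argument (Sarlós, 2006).

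**Continual learning in theory.** The setting and the question come from Li et al. (2023). The closest subsequent work is Li et al. (2025), which relates the rank of a quadratic regularizer to its risk under one-hot random designs. They show that $k+1$ mismatched directions defeat a regularizer of size $k$, and that storing the whole leading eigenspace suffices. In the fixed design setting, our results show that memory proportional to the number of mismatches is sufficient, and that it is necessary for all learners.

Zhao et al. (2024) attain the JL rate over many tasks with full regularization matrices. Nair et al. (2026) count the parameters needed to retain a quadratic loss exactly. Evron et al. (2022) and Karpel et al. (2026) analyze unregularized and isotropically regularized CL over long task sequences.

Memory lower bounds for general algorithms are known for PAC continual learning (Chen et al., 2022), streaming regression (Dagan et al., 2019; Sharan et al., 2019), and rank-constrained model edits (Xu, 2026). Hiding a random subspace, as we do, is also the approach of Dagan et al. and Xu. Those works do not characterize the statistical risk as a function of task similarity.

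Outside CL, Spantini et al. (2015) show that generalized eigenvectors give optimal low-rank approximations of Gaussian posteriors. Their construction has access to both matrices at once, which a CL agent does not.

## 5 Conclusion

For two fixed design regression tasks, the truncated traces $P_k$ and $Q_k$ determine the minimax risk, the solvable problems, and the trade-off between forgetting and intransigence. The memory that is needed depends on the number of directions in which the tasks differ. Open problems include the sharp dependence of memory on $\varepsilon$, singular covariances, and a matching theory for more than two tasks.

## A Missing Proofs

We rescale the labels and $w^*$ so that $\sigma^2/n=1$, and write $A:=H^{(1)}$ and $B:=H^{(2)}$. The errors $\hat w^{(1)}-w^*$ and $\hat w^{(2)}-w^*$ are then independent, with laws $\mathcal N(0,A^{-1})$ and $\mathcal N(0,B^{-1})$.

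### A.1 Proof of the Upper Bounds

The next two lemmas are standard. We include their short proofs.

**Lemma A.1** (Halko et al., 2011). *Let $T\in\mathbb R^{d\times d}$ and $k<d$. Let $G\in\mathbb R^{d\times\ell}$ be standard Gaussian with $\ell\ge k+2$, and let $\Pi$ project onto the range of $TG$. Then*

$$\mathbb E\|(I-\Pi)T\|_F^2\le\Big(1+\frac{k}{\ell-k-1}\Big)\sum_{i>k}\sigma_i(T)^2 .$$

*Proof.* By rotation invariance, take $T=\operatorname{diag}(T_1,T_2)$, where $T_1$ holds the top $k$ singular values. Split the rows of $G$ into $G_1,G_2$ accordingly. Approximate the first $k$ columns of $T$ by $TGG_1^+$ and the others by zero. The squared error is $\|T_2G_2G_1^+\|_F^2+\|T_2\|_F^2$. The first term has mean $\|T_2\|_F^2\,\mathbb E\operatorname{tr}(G_1G_1^\top)^{-1}=\|T_2\|_F^2\,k/(\ell-k-1)$. ∎

**Lemma A.2.** *Let $Y\in\mathbb R^{d\times r}$ with $\|Y\|\le1$, and let $b\in\mathbb R^d$. Let $S\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge Cr$. Then*

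$$x:=(I-Y^\top Y+Y^\top S^\top SY)^{-1}Y^\top(I-S^\top S)b$$

*satisfies $\mathbb E\|x\|^2\le C(r/m)\|b\|^2$.*

*Proof.* Let $N$ be the compression of $S^\top S$ to the span of $b$ and the columns of $Y$. The matrix being inverted is at least $\min\{1,\lambda_{\min}(N)\}I$. Hence

$$\|x\|\le\max\{1,\|N^{-1}\|\}\,\|N-I\|\,\|b\| .$$

The matrix $N$ is a normalized Wishart matrix of dimension at most $r+1$. It satisfies $\mathbb E\|N-I\|^4\le C(r/m)^2$ and $\mathbb E\|N^{-1}\|^4\le C$, by integrating the tail bounds in Davidson & Szarek (2001, Theorem II.13) and Halko et al. (2011, Proposition 10.4). Now apply Cauchy–Schwarz. ∎

*Proof of Theorems 2(a) and 3(a).* Take $\ell=k+1+\lceil4k/\varepsilon\rceil$ and $m=\lceil C_1(2\ell+1)/\varepsilon\rceil$ for a large absolute constant $C_1$. Then $1+\ell+m\le Ck/\varepsilon^2$.

Put $W:=\mu A+B$, so that $\mu\mathcal E_1+\mathcal E_2=\mathbb E\|w^{(2)}-w^*\|_W^2$. Up to an additive constant, the unsketched objective is

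$$\Phi(w):=\|w-\hat w^{(2)}\|_B^2+\mu\|w-\hat w^{(1)}\|_A^2=\|w-w_\mu\|_W^2+\text{const},$$

where $w_\mu:=W^{-1}(\mu A\hat w^{(1)}+B\hat w^{(2)})$. We have

$$\mathbb E\|w_\mu-w^*\|_W^2=\operatorname{tr}\big(W^{-1}(\mu^2A+B)\big)\le(1+\mu)d, \tag{4}$$

and this quantity equals $d$ when $\mu=1$. If $m\ge d$, then SRCL outputs $w_\mu$ and both claims follow. Assume from now on that $m<d$.

**Approximating $w^*$.** Let $w'$ be the $W$-orthogonal projection of $w^*$ onto $\hat w^{(1)}+\mathcal V$, and put $h:=\mathbb E\|w'-w^*\|_W^2$. For every $c\in\mathbb R$, this affine space contains

$$(1-c)\hat w^{(1)}+c\hat w^{(2)}+\operatorname{span}(\Omega^{(1)},\Omega^{(2)}).$$

The two OLS errors are centered, and they are independent of each other and of this span. Apply Lemma A.1 to $W^{1/2}A^{-1/2}$ and to $W^{1/2}B^{-1/2}$, whose squared singular values are $\mu+1/\rho_i$ and $1+\mu\rho_i$. This gives

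$$h\le(1+\varepsilon/4)\Psi,\qquad\Psi:=\min_c\big\{(1-c)^2(\mu d+Q_k)+c^2(d+\mu P_k)\big\}. \tag{5}$$

**Bounding the sketching error.** Let $w^\circ$ minimize $\Phi$ on $\hat w^{(1)}+\mathcal V$. Then $w^\circ-w'=\Pi_{\mathcal V}(w_\mu-w^*)$, where $\Pi_{\mathcal V}$ is the $W$-orthogonal projection onto $\mathcal V$.

Let the columns of $R$ be a $W$-orthonormal basis of $\mathcal V$. Set $Y=\sqrt\mu A^{1/2}R$ and $b=\sqrt\mu A^{1/2}(w^\circ-\hat w^{(1)})$, so that $\|Y\|\le1$. Write $Z^\top=SA^{1/2}$, where $S$ is as in Lemma A.2 and is independent of $(Y,b)$. At $w^\circ+Rx$, the objective in (1) equals

$$\|x\|^2+\|S(b+Yx)\|^2-\|b+Yx\|^2+\text{const}.$$

So $w^{(2)}=w^\circ+Rx$, with $x$ as in Lemma A.2. Moreover,

$$\|b\|^2\le\Phi(w^\circ)\le\Phi(w')\le2\|w'-w^*\|_W^2+2\Phi(w^*),$$

and $\mathbb E\Phi(w^*)=(1+\mu)d$. For large $C_1$, this gives $\mathbb E\|x\|^2\le\frac{\varepsilon}{32}\big(h+(1+\mu)d\big)$.

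**Combining the errors.** The vector $w'-w^*$ is $W$-orthogonal to $\mathcal V$. Therefore

$$\begin{aligned}\mu\mathcal E_1+\mathcal E_2&\le h+2\,\mathbb E\|\Pi_{\mathcal V}(w_\mu-w^*)\|_W^2+2\,\mathbb E\|x\|^2\\&\le\Big(1+\frac\varepsilon3\Big)\Psi+2\,\mathbb E\|\Pi_{\mathcal V}(w_\mu-w^*)\|_W^2+\frac{\varepsilon}{16}(1+\mu)d .\end{aligned}\tag{6}$$

Since $\Psi\le\frac{\mu P_kQ_k}{\mu P_k+Q_k}+(1+\mu)d$, Theorem 3(a) follows from (4) and (6).

Now let $\mu=1$, so that $\Psi\le D_k$. The jointly Gaussian vectors $w_\mu-w^*$ and $\hat w^{(2)}-\hat w^{(1)}$ have cross-covariance $W^{-1}(-I+I)=0$. Thus $W^{1/2}(w_\mu-w^*)$ is standard Gaussian and independent of $\mathcal V$. The middle term of (6) is then at most $2(2\ell+1)\le2\varepsilon m/C_1\le\varepsilon d/2$. As $d\le D_k$, Theorem 2(a) follows. ∎

### A.2 Two Lemmas for the Lower Bounds

Fix an integer $K\ge2$. Split the coordinates of $\mathbb R^d$ into consecutive *full blocks* of size $2K$, followed by a remainder of size less than $2K$. Identify each full block $b$ with $\mathbb C^K$, and independently choose a uniformly random complex line $\mathcal G_b$ in it. Let $\mathcal G$ be the direct sum of these real two-dimensional spaces and all the remainder coordinates. Then $\dim\mathcal G\le d/K+2K$.

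The first lemma says that averaging over $\mathcal G$ gains a full derivative, with a constant that does not depend on $d$. It is a Gaussian analogue of the smoothing property of the Radon transform.

**Lemma A.3** (Smoothing). *Let $g\sim\mathcal N(0,I_d)$ be independent of $\mathcal G$, and let $g^\perp$ be its projection onto $\mathcal G^\perp$. For every continuously differentiable $F:\mathbb R^d\to\mathbb R$ with bounded gradient,*

$$\mathbb E\big\|\mathbb E[\nabla F(g)\mid\mathcal G,g^\perp]\big\|^2\le2K^2\,\mathbb EF(g)^2 .$$

*Proof.* We use the Hermite decomposition (Janson, 1997, Chapter 4). The Hermite polynomials of degree $\nu$ on a Euclidean space form its $\nu$-th symmetric tensor power. Conditioning on $\Pi g$, for an orthogonal projection $\Pi$, acts on this power as $\Pi^{\otimes\nu}$.

**One block.** Let $\Pi$ project onto the complement of $\mathcal G_b$ in a full block. We claim that, on degree $\nu$,

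$$\|\mathbb E\,\Pi^{\otimes\nu}\|\le\gamma(\nu):=\frac{K-1}{K-1+\lceil\nu/2\rceil}. \tag{7}$$

The complexification of the block is $\mathbb C^K\oplus\overline{\mathbb C^K}$, and $\Pi$ acts on each summand as the projection onto a hyperplane. The $\nu$-th symmetric power is the orthogonal sum of the spaces $\operatorname{Sym}^u(\mathbb C^K)\otimes\operatorname{Sym}^v(\overline{\mathbb C^K})$ with $u+v=\nu$.

Suppose $u\ge v$, the other case being symmetric. On this summand, $\Pi^{\otimes\nu}\preceq\operatorname{Sym}^u(\Pi)\otimes I$. The mean of $\operatorname{Sym}^u(\Pi)$ commutes with the irreducible action of the unitary group, so it is a scalar by Schur's lemma. Taking traces, this scalar is

$$\binom{u+K-2}{u}\Big/\binom{u+K-1}{u}=\frac{K-1}{K-1+u}\le\gamma(\nu).$$

This proves (7). It also holds on the remainder block, where $\Pi=0$.

**All blocks.** Write $F=\sum_\nu F_\nu$, where $\nu=(\nu_b)$ now lists the Hermite degree in each block. Differentiating in block $b$ lowers $\nu_b$ by one, and $\sum_{i\in b}\|\partial_iF_\nu\|_{L^2}^2=\nu_b\|F_\nu\|_{L^2}^2$.

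For fixed $\mathcal G$, conditioning on $g^\perp$ is an orthogonal projection $\mathsf T_{\mathcal G}$ in $L^2$. So the left side of the lemma is $\sum_i\langle\partial_iF,(\mathbb E\mathsf T_{\mathcal G})\partial_iF\rangle$. By independence, $\mathbb E\mathsf T_{\mathcal G}$ is the tensor product of the block averages, and it preserves each degree. By (7), the left side is at most

$$\sum_\nu\|F_\nu\|_{L^2}^2\sum_{b:\nu_b\ge1}\nu_b\,\gamma(\nu_b-1)\prod_{b'\ne b}\gamma(\nu_{b'}).$$

For $u\ge1$, we have $u\gamma(u-1)\le2K$ and $\gamma(u)\le1-1/K$. If $t\ge1$ blocks have positive degree, the inner sum is therefore at most

$$2Kt(1-1/K)^{t-1}\le2K\sum_{i\ge0}(1-1/K)^i=2K^2 .\qquad∎$$

The second lemma bounds what a learner can detect about a random rotation.

**Lemma A.4** (Indistinguishability). *Let $d\ge8$. Let $\mathcal S_0\subset\mathcal S\subset\mathbb R^d$ be fixed subspaces with $\dim\mathcal S\le d/2$ and $\dim\mathcal S-\dim\mathcal S_0\le r$. Let $\Delta$ be a fixed symmetric matrix with trace zero that vanishes on $\mathcal S_0$. Let $U$ be Haar distributed on $O(d)$. Let $N_1,\dots,N_{2^b}$, with $b\ge1$, be functions of the restriction $U|_{\mathcal S}$ that satisfy $\|N_a\|\le1$. Then*

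$$\mathbb E\max_a\big|\operatorname{tr}(N_aU\Delta U^\top)\big|\le4r\|\Delta\|+C\|\Delta\|_F\sqrt{b/d}.$$

*Proof.* Let $\Pi_0$ and $\Pi$ project onto $\mathcal S_0^\perp$ and $\mathcal S^\perp$, and put $\Delta'=\Pi\Delta\Pi$. We have $\Delta=\Pi_0\Delta\Pi_0$, and $\Pi_0-\Pi$ is a projection of rank at most $r$. So $\Delta-\Delta'$ has nuclear norm at most $2r\|\Delta\|$. Replacing $\Delta$ by $\Delta'$ thus changes each trace by at most $2r\|\Delta\|$, and $|\operatorname{tr}\Delta'|\le2r\|\Delta\|$.

Condition on $U|_{\mathcal S}$. The restriction of $U$ to $\mathcal S^\perp$ is a uniformly random isometry onto $(U\mathcal S)^\perp$. In orthonormal bases, each trace becomes $\operatorname{tr}(N_a'O\Delta'O^\top)$, where $\|N_a'\|\le1$ and $O$ is Haar on $O(d')$ with $d'\ge d/2$.

This function of $O$ is $2\|\Delta\|_F$-Lipschitz in Frobenius norm. On each connected component of $O(d')$, its mean is $\operatorname{tr}N_a'\operatorname{tr}\Delta'/d'$, which is at most $2r\|\Delta\|$ in absolute value. On either component, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d'-2)t^2/24}$ (Meckes, 2019, Theorem 5.17). The bound on the expected maximum of $2^{b+1}$ sub-Gaussian variables completes the proof. ∎

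### A.3 Proof of the Lower Bounds

*Proof of Theorems 2(b) and 3(b).* Put $\lambda=1-\varepsilon/8$, $K=\lceil8/\varepsilon\rceil$, and $A_0=\operatorname{diag}(\rho)$.

**The hard distribution.** Draw a Haar matrix $U\in O(d)$ and, independently, $w_0\sim\mathcal N\big(0,\frac{\lambda}{1-\lambda}A_0^{-1}\big)$. Set

$$X^{(1)}=\sqrt n\begin{pmatrix}A_0^{1/2}\\0\end{pmatrix}U^\top,\qquad X^{(2)}=\sqrt n\begin{pmatrix}I\\0\end{pmatrix},\qquad w^*=Uw_0 .$$

Then $A=UA_0U^\top$ and $B=I$, so the profile is $\rho$. The labels $y^{(1)}$ are independent of $U$. By Definition 1, so is the triple $(y^{(1)},V_0,s)$, where $V_0:=U^\top V$.

Let $\zeta$ collect this triple, the coins of the second phase, and the last $n-d$ entries of $y^{(2)}$. Then $\zeta$ is independent of $U$. Let $\mathcal H$ be the $\sigma$-field generated by $(U,\zeta,M)$.

Given the first dataset, the memory carries no further information about $w_0$. So the law of $w_0$ given $\mathcal H$ is $\mathcal N(a_0,\lambda A_0^{-1})$, where $a_0$ is a function of $y^{(1)}$. Define

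$$\omega:=Ua_0-w^*,\qquad\eta:=\hat w^{(2)}-w^*,\qquad\delta:=\eta-\omega=\hat w^{(2)}-Ua_0 .$$

Given $\mathcal H$, the vectors $\omega\sim\mathcal N(0,\lambda A^{-1})$ and $\eta\sim\mathcal N(0,I)$ are independent. Thus $\delta\sim\mathcal N(0,U\Sigma U^\top)$, where $\Sigma:=I+\lambda A_0^{-1}$.

Write the output as $w^{(2)}=Ua_0+f(\delta)$. The function $f$ is determined by $(\zeta,M,UV_0,Ua_0)$, and the error is $e:=w^{(2)}-w^*=\omega+f(\delta)$.

We may assume that the risks are finite. We may also assume that $f$ is smooth, with $f$ and its Jacobian $\nabla f$ uniformly bounded. To see this, first truncate $f$ and then convolve it with a narrow Gaussian. Both operations use only $f$, and by dominated convergence they change the risks by arbitrarily little.

**The linear part.** Let $L:=\mathbb E[\nabla f(\delta)\mid\mathcal H]$ and $\psi(\delta):=f(\delta)-L\delta$. Gaussian integration by parts gives $\mathbb E[\psi(\delta)\delta^\top\mid\mathcal H]=0$. The conditional means of $\omega$ and $\eta$ given $(\mathcal H,\delta)$ are linear in $\delta$, so $\psi(\delta)$ is orthogonal to both vectors. Since $e=L\eta+(I-L)\omega+\psi(\delta)$, every nonnegative combination $W$ of $A$ and $I$ satisfies

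$$\mathbb E\|e\|_W^2=\mathbb EJ_W(L)+\mathbb E\|\psi(\delta)\|_W^2, \tag{8}$$

where

$$J_W(L):=\|W^{1/2}L\|_F^2+\lambda\|W^{1/2}(I-L)A^{-1/2}\|_F^2 .$$

Let $l_i$ and $W_i$ be the diagonal entries of $U^\top LU$ and $U^\top WU$. Dropping the off-diagonal entries gives

$$\mathbb E\|e\|_W^2\ge\mathbb E\sum_i\Big[W_il_i^2+\lambda\frac{W_i}{\rho_i}(1-l_i)^2\Big]. \tag{9}$$

For $W=A+I$, each summand is at least $\lambda$, because $l^2+(1-l)^2/\rho\ge1/(1+\rho)$. Hence

$$\mathcal E_1+\mathcal E_2\ge\lambda d. \tag{10}$$

This proves Theorem 2(b) when $j\ge d$. Assume from now on that $j<d$. The constant in the definition of $j$ is taken large enough that $4K/j\le\varepsilon/8$ and $j\ge4(2K+k+2)$.

**A substitute for $L$.** Draw $\mathcal G$ and $g$ as in Lemma A.3, independently of everything else. Define

$$\tilde L:=\mathbb E\big[\nabla f(U\Sigma^{1/2}g)\mid\mathcal H,\mathcal G,g^\perp\big].$$

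This matrix has three properties.

First, it is unbiased for every value of $\mathcal G$:

$$\mathbb E[\tilde L\mid\mathcal H,\mathcal G]=L. \tag{11}$$

Second, it uses only part of $U$. Put $\mathcal S_0:=\Sigma^{1/2}\mathcal G$ and $\mathcal S:=\mathcal S_0+\operatorname{span}(\Sigma^{1/2}g^\perp,a_0,V_0)$. The matrix $\tilde L$ is the average of $\nabla f\big(U\Sigma^{1/2}(g^\perp+z)\big)$ over a standard Gaussian $z\in\mathcal G$. Hence

$$\tilde L\text{ is a function of }(\zeta,\mathcal G,g^\perp),\ M,\text{ and }U|_{\mathcal S}. \tag{12}$$

The triple $(\zeta,\mathcal G,g^\perp)$ is independent of $U$ and determines $\mathcal S_0$ and $\mathcal S$. Also $\dim\mathcal S\le d/K+2K+k+2\le d/2$.

Third, its size is controlled by the risk. Apply Lemma A.3, given $\mathcal H$, to each coordinate of $g\mapsto W^{1/2}\psi(U\Sigma^{1/2}g)$. This yields

$$\mathbb E\|W^{1/2}(\tilde L-L)U\Sigma^{1/2}\|_F^2\le2K^2\,\mathbb E\|\psi(\delta)\|_W^2 .$$

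The function $J_W$ is quadratic, so by (11) the left side equals $\mathbb EJ_W(\tilde L)-\mathbb EJ_W(L)$. With (8), we get

$$\mathbb EJ_W(\tilde L)\le2K^2\,\mathbb E\|e\|_W^2. \tag{13}$$

**Two test matrices.** We treat both theorems together, taking $\theta=1$ for Theorem 2 and $\theta=0$ for Theorem 3. Define

$$p_i:=\theta+\min\{\rho_i,\rho_{j+1}\},\qquad q_i:=\theta+\min\{1/\rho_i,1/\rho_{d-j}\}.$$

Their sums $p:=\sum_ip_i$ and $q:=\sum_iq_i$ satisfy

$$p\ge\theta d+P_j,\qquad q\ge\theta d+Q_j,\qquad\max_ip_i\le p/j,\qquad\max_iq_i\le q/j .$$

Let $W':=A+\theta I$ and $W'':=\theta A+I$. We may assume that

$$\mathbb E\|e\|_{W'}^2\le p,\qquad\mathbb E\|e\|_{W''}^2\le q. \tag{14}$$

Indeed, suppose (14) fails. For $\theta=0$, one of the two terms in Theorem 3(b) exceeds $1$. For $\theta=1$, the joint risk exceeds $\min\{p,q\}$, which is at least $D_j$ by (3).

For a full block $b$, let $p_{(b)}$ and $q_{(b)}$ be the minima of the two sequences on that block. Let $\Pi_b$ project onto the orthogonal complement of $\Sigma^{1/2}\mathcal G_b$ within the block. It has rank $2K-2$. Set

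$$\Theta_p:=\frac1{\bar p}\sum_bp_{(b)}\Pi_b,\qquad\bar p:=(2K-2)\sum_bp_{(b)},$$

and define $\Theta_q$ and $\bar q$ in the same way.

Both sequences are monotone, so the minimum on a block dominates all entries of its neighbor on the lower side. Therefore $2K\sum_bp_{(b)}\ge p-4K\max_ip_i$, and likewise for $q$. It follows that

$$\bar p\ge(1-\varepsilon/4)p,\qquad\bar q\ge(1-\varepsilon/4)q. \tag{15}$$

The matrices $\Theta_p,\Theta_q$ are positive semidefinite, have trace one, and vanish on $\mathcal S_0$. They satisfy $\Theta_p\preceq\operatorname{diag}(p_i)/\bar p$ and $\Theta_q\preceq\operatorname{diag}(q_i)/\bar q$, so their operator norms are at most $2/j$. Put

$$T_p:=U\Theta_pU^\top,\quad T_q:=U\Theta_qU^\top,\quad t_p:=\mathbb E\operatorname{tr}(\tilde LT_p),\quad t_q:=\mathbb E\operatorname{tr}(\tilde LT_q).$$

The mean of $\Theta_p$ is diagonal. Indeed, the law of $\mathcal G_b$ is unchanged by negating one complex coordinate and by complex conjugation. These sign changes commute with $\Sigma$, and any two real coordinates of the block receive opposite signs under one of them.

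The diagonal entries $\pi_i$ of $\mathbb E\Theta_p$ form a probability vector with $\pi_i\le p_i/\bar p$. By (11) and the independence of $\mathcal G$ from $\mathcal H$, we have $t_p=\mathbb E\sum_i\pi_il_i$. Jensen's inequality, and the same argument for $q$, give

$$\mathbb E\sum_ip_il_i^2\ge\bar p\,t_p^2,\qquad\mathbb E\sum_iq_i(1-l_i)^2\ge\bar q\,(1-t_q)^2. \tag{16}$$

**The two tests nearly agree.** The matrix $\Delta=\Theta_p-\Theta_q$ has $\|\Delta\|\le2/j$ and $\|\Delta\|_F^2\le4/j$. Condition on $(\zeta,\mathcal G,g^\perp)$ and apply Lemma A.4 with $r=k+2$, using one matrix for each of the $2^{kd}$ values of $M$. By (12), every function $N$ of $\tilde L$ with $\|N\|\le1$ satisfies

$$\big|\mathbb E\operatorname{tr}\big(N(T_p-T_q)\big)\big|\le\beta:=C\sqrt{k/j}. \tag{17}$$

We have no useful bound on $\|\tilde L\|$, so we will truncate its singular values. This needs two moment bounds. By (13)–(15),

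$$\mathbb E\|T_p^{1/2}\tilde L\|_F^2\le\mathbb EJ_{W'}(\tilde L)/\bar p\le4K^2 .$$

Next, $T_q\preceq(\theta I+A^{-1})/\bar q$, $W''\succeq I$, and $\lambda\ge1/2$. So

$$\mathbb E\|(I-\tilde L)T_q^{1/2}\|_F^2\le\frac{2\theta d+2\theta\,\mathbb E\|\tilde L\|_F^2+\mathbb E\|(I-\tilde L)A^{-1/2}\|_F^2}{\bar q}\le\frac{2\theta d+2\,\mathbb EJ_{W''}(\tilde L)}{\bar q}\le4+8K^2 .$$

Since $\|T_q^{1/2}\|_F=1$, we conclude with $\Gamma:=4K$ that

$$\mathbb E\|T_p^{1/2}\tilde L\|_F^2\le\Gamma^2,\qquad\mathbb E\|\tilde LT_q^{1/2}\|_F^2\le\Gamma^2. \tag{18}$$

Split the singular value decomposition as $\tilde L=L_{\rm small}+L_{\rm big}$, at the threshold $\tau:=\Gamma/\sqrt\beta$. Let $\Pi_{\rm col}$ and $\Pi_{\rm row}$ project onto the column and row spaces of $L_{\rm big}$. Then $L_{\rm big}=\Pi_{\rm col}\tilde L=\tilde L\Pi_{\rm row}$.

We have $\tau^2\Pi_{\rm col}\preceq\tilde L\tilde L^\top$ and $\tau^2\Pi_{\rm row}\preceq\tilde L^\top\tilde L$. So (18) gives

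$$\mathbb E\operatorname{tr}(T_p\Pi_{\rm col})\le\beta,\qquad\mathbb E\operatorname{tr}(T_q\Pi_{\rm row})\le\beta .$$

Applying (17) to the two projections lets us exchange the tests:

$$\mathbb E\operatorname{tr}(T_q\Pi_{\rm col})\le2\beta,\qquad\mathbb E\operatorname{tr}(T_p\Pi_{\rm row})\le2\beta .$$

By Cauchy–Schwarz and (18),

$$\begin{aligned}|\mathbb E\operatorname{tr}(T_pL_{\rm big})|&\le\mathbb E\big[\|T_p^{1/2}\tilde L\|_F\,\|\Pi_{\rm row}T_p^{1/2}\|_F\big]\le\Gamma\sqrt{2\beta},\\|\mathbb E\operatorname{tr}(T_qL_{\rm big})|&\le\mathbb E\big[\|T_q^{1/2}\Pi_{\rm col}\|_F\,\|\tilde LT_q^{1/2}\|_F\big]\le\Gamma\sqrt{2\beta}.\end{aligned}$$

Finally, (17) applied to $L_{\rm small}/\tau$ bounds the contribution of $L_{\rm small}$ to $|t_p-t_q|$ by $\tau\beta=\Gamma\sqrt\beta$. Altogether,

$$|t_p-t_q|\le4\Gamma\sqrt\beta\le CK(k/j)^{1/4}\le\varepsilon/4, \tag{19}$$

when the constant in the definition of $j$ is large enough.

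**Bounding the joint risk.** Take $\theta=1$. By (9) with $W=A+I$, then (16), Cauchy–Schwarz, (19) and (15),

$$\mathcal E_1+\mathcal E_2\ge\bar p\,t_p^2+\lambda\bar q\,(1-t_q)^2\ge\frac{(1-\varepsilon/4)^2}{1/\bar p+1/(\lambda\bar q)}\ge(1-\varepsilon)\frac{pq}{p+q}.$$

Here $p\ge d+P_j$ and $q\ge d+Q_j$. Together with (10), this proves Theorem 2(b).

**Bounding forgetting and intransigence.** Take $\theta=0$. Applying (9) with $W=A$ and with $W=I$, and then (16), gives $\mathcal E_1\ge\bar p\,t_p^2$ and $\mathcal E_2\ge\lambda\bar q\,(1-t_q)^2$. By (15) and (19),

$$\sqrt{\mathcal E_1/P_j}+\sqrt{\mathcal E_2/Q_j}\ge\sqrt{1-3\varepsilon/8}\,\big(|t_p|+|1-t_q|\big)\ge\sqrt{1-3\varepsilon/8}\,(1-\varepsilon/4)\ge\sqrt{1-\varepsilon}.$$

The weighted form follows by Cauchy–Schwarz. This proves Theorem 3(b). ∎

### A.4 Proof of Examples

*Example 5.* The profile is $(n,1,\dots,1,1/n)$. So $P_1=Q_1\le d$ and $D_1=d$, and Theorem 2(a) applies with $k=1$. For the second claim, take $T$ diagonal, with $T_{11}$ so small that the first coordinate has the smallest eigenvalue of $H^{(1)}$. That coordinate is unregularized, so it is fitted from the second task alone. It contributes $\rho_1\sigma^2/n=\sigma^2$ to $\mathcal E_1$. ∎

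*Example 6.* Take $\varepsilon=1/2$, and choose $c$ so that $j\le d/4$. Then $P_j=Q_j\ge n/4$ and $D_j>n/8$. Apply Theorem 2(b). ∎

*Example 7.* By symmetry $P_i=Q_i$. By (3) and comparison with an integral, $D_i=\Theta_\alpha\big(d(d/i)^{\alpha-1}\big)$ for $1\le i\le d$, while $D_i=d$ for $i>d$. Apply both parts of Theorem 2 with $\varepsilon=1/2$. ∎

## B Extension of Section 3.3 to Finite Precision

The lower bounds already cover all learners with $kd$ bits. We now check that the upper bound does not rely on exact real numbers.

**Proposition B.1.** *In Theorem 2(a), suppose that $m<d$, and that $\sigma$ and a bound $\kappa\ge2$ are known. Suppose that the eigenvalues of $H^{(1)},H^{(2)}$ lie in $[1/\kappa,\kappa]$ and that $\sqrt n\|w^*\|/\sigma\le\kappa$. Then the risk bound holds with $1+2\varepsilon$ in place of $1+\varepsilon$, for a learner that stores*

$$O\big(\varepsilon^{-2}kd\log(d\kappa/\varepsilon)\big)\text{ bits}.$$

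*Proof.* Normalize as in Appendix A. Replace the output by zero whenever its norm exceeds $\kappa+\kappa^2$. The loss of such an output is at least $2\kappa^3\ge\|w^*\|_{A+B}^2$, so this never increases the loss. Afterwards the loss is at most $18\kappa^5$.

The entries of $(\hat w^{(1)},\sqrt n\,\Omega^{(1)},Z)$ form a Gaussian vector of dimension $N\le3d^2$. It is independent of the other inputs of the second phase, and its covariance has eigenvalues in $[1/(\kappa d),\kappa]$. Let $\varphi$ be its density.

Store the cell that contains this vector in a grid of mesh $\xi$. In the second phase, draw a uniform point from that cell and run SRCL with it. By the $L^1$ Poincaré inequality on each cell, the law of this point is within total variation distance

$$\xi\sum_{i=1}^N\|\partial_i\varphi\|_{L^1}\le\xi N\sqrt{\kappa d}$$

of the original law. Restricting the grid to $[-1/\xi,1/\xi]^N$ adds at most $2N\kappa^2\xi^2$, by Markov's inequality.

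For $\xi=(\varepsilon/(d\kappa))^{C}$, the total is at most $\varepsilon/(18\kappa^5)$. The risk therefore increases by at most $\varepsilon\le\varepsilon D_k$, and each entry takes $O(\log(d\kappa/\varepsilon))$ bits. ∎
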